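# Distributed Combinatorial Semi-Bandits: Short Dual Certificates Give Near-Optimal Regret with Little Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that play the same stochastic combinatorial semi-bandit for $T$ steps and communicate through a server. There are $K$ items, and an action contains at most $m$ of them. For ordinary multi-armed bandits, Wang, Hu, Chen and Wang showed that near-optimal regret needs communication only logarithmic in $K$. We ask when this remains possible for combinatorial actions.

We give a protocol, with unrestricted local computation, whose regret is $\tilde O(\sqrt{mKMT}+m(K+M))$. It sends:

- $\tilde O(Mn)$ bits if the action polytope is defined by nonnegativity and linear constraints of rank $n$;
- $\tilde O(Mm)$ bits for every matroid;
- $\tilde O(Md(d+m))$ bits whenever optimal values have dual certificates of $d$ words. This gives $\tilde O(Mm^2)$ for matroid intersection.

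For perfect matchings of a complete bipartite graph and spanning trees of a complete graph on $n$ vertices, with $n$ large and $T\ge K$, the bound $\tilde O(Mn)$ is optimal up to logarithms. Each agent thus exchanges about as much as it takes to name one action, although there are $\Theta(n^2)$ unknown means.

Some structure is necessary. When $T\ge K$ and $M$ is large but at most a small multiple of $K$, we construct an action set with $m=3$ on which $o(K/\log T)$ bits force regret $\Omega(M^{1/34}\sqrt{KMT})$.

## 1 Introduction

Agents that face the same bandit problem can pool their data and approach the regret of a single learner with $MT$ steps. Wang, Hu, Chen and Wang [20] asked how much communication this takes. For linear bandits with a fixed action set, their protocol sends about one number per unknown parameter to each agent. For $K$-armed bandits they found something much stronger. By dividing the arms among the agents, they obtained near-optimal regret with $O(M\log T)$ communicated numbers. Almost none of the $K$ estimates is ever transmitted.

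Dividing the arms works because each arm can be tried on its own. In assignment, routing and network design, an item can only be tried as part of a matching, a path or a tree. An agent must complete its own items to a nearly optimal action, and the quality of a completion depends on means that other agents have estimated. To reach the optimal dependence on the action size, it must also test many of its own items in a single action.

We show that both tasks can be done without sharing most of the estimates, provided the offline optimization problem has short dual certificates. We also show that without any assumption they cannot, even for actions of size three.

### 1.1 Problem Setting

**Communication Model.** As in [20], each agent has a link to a server, and messages are exchanged between time steps without latency. We count all bits on all links, so a message to every agent is charged $M$ times. Local computation is free. Our protocol needs no shared randomness, and our lower bounds allow it.

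**Distributed Semi-Bandits.** All parties know a family $\mathcal A$ of subsets of $[K]$, called actions. The largest action has $m$ items, and every item lies in some action. For $u\in\mathbb R^K$ write
$$u(a)=\sum_{e\in a}u_e,\qquad \mathrm{opt}(u)=\max_{a\in\mathcal A}u(a).$$
The vector $u^S$ equals $u$ on $S$ and is zero elsewhere. Inequalities between vectors are coordinatewise.

At step $t$, agent $i$ chooses $a_{t,i}\in\mathcal A$ and observes the coordinates in $a_{t,i}$ of a reward vector in $[0,1]^K$. These vectors are i.i.d. over $(t,i)$ with unknown mean $\mu$. Their coordinates may be correlated. Let $a^*$ be an optimal action. The regret is
$$REG(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^M\big(\mu(a^*)-\mu(a_{t,i})\big).$$

The worst-case centralized rate is of order $\sqrt{mKMT}$ [3, 13], and *near-optimal* refers to this rate. We assume $K,M,T\ge2$ and put $Z=KMT$ and $L=\lceil\log_2Z\rceil$. The notation $\tilde O$ hides powers of $L$.

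**Certificates.** A finite set $\mathcal Y\subset\mathbb R^K$ is a $(\Gamma,\delta)$-*certificate set* if every $u\in[0,\Gamma]^K$ has some $y\in\mathcal Y$ with
$$y\ge u\qquad\text{and}\qquad \mathrm{opt}(y)\le\mathrm{opt}(u)+\delta .$$
Such a $y$ proves an upper bound on $\mathrm{opt}(u)$ that can be checked one item at a time. We say that $\mathcal A$ has *certificate dimension at most* $d\ge1$ if, for all $\Gamma\ge1\ge\delta>0$, it has a certificate set of size at most $(2K\Gamma/\delta)^d$.

### 1.2 Our Results

We treat three kinds of structure.

- **(a)** The convex hull of the actions is $\{x\ge0:Bx\le b\}$, where $B$ has rank $n$. Examples are matchings or perfect matchings in a bipartite graph, and source–sink paths in an acyclic multigraph. In both, $n$ is at most the number of vertices.
- **(b)** The actions are the bases of a matroid.
- **(c)** The certificate dimension is at most $d$.

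| Action set | Result | Regret | Bits |
|---|---|---|---|
| Any | No communication | $\tilde O(M\sqrt{mKT})$ | $0$ |
| Constraints of rank $n$ | Theorem 1 | $\tilde O(\sqrt{mKMT})$ | $\tilde O(Mn)$ |
| Matroid | Theorem 1 | $\tilde O(\sqrt{mKMT})$ | $\tilde O(Mm)$ |
| Certificate dimension $d$ | Theorem 1 | $\tilde O(\sqrt{mKMT})$ | $\tilde O(Md(d+m))$ |
| Any | Theorem 1 | $\tilde O(\sqrt{mKMT})$ | $\tilde O(m(K+M))$ |
| Rich families (Sec. 5.1) | Theorem 2 | $\Omega(M\sqrt{mKT})$ | if $o(Mm/\log T)$ |
| A family of triples | Theorem 3 | $\Omega(M^{1/34}\sqrt{KMT})$ | if $o(K/\log T)$ |

*Table 1: Upper bounds are shown for $T\ge m(K+M)$. The parameter ranges of the lower bounds are given in Section 5.1.*

**Upper Bounds.** In cases (a)–(c), the number of items enters the communication bound only through logarithms. The protocol uses optimism within each agent and elimination across agents. It communicates at only $O(\log T)$ time steps.

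**Lower Bounds.** Theorem 2 shows that the bounds for (a) and (b) are tight up to logarithms on standard examples. Slightly less communication gives no speed-up beyond a constant. Theorem 3 shows that for unstructured actions of constant size, total communication nearly linear in $K$ can be necessary.

## 2 Related Work

**Distributed Bandits.** The closest work is [20], from which we take phased elimination and the random assignment of arms to agents. Later work refined the communication bounds for linear bandits [1, 16], where the cost per agent is at least linear in the dimension. The federated reinforcement learning protocols of [14, 21] have cost at least linear in the number of state–action pairs.

**Combinatorial Bandits.** The single-agent regret rates are due to [3, 13]. Della Vecchia and Cesari [9] study cooperative semi-bandits in which neighbours share feedback as it arrives. Fourati, Alouini and Aggarwal [10] study a federated problem in which only the total reward is observed. We know of no earlier protocol that attains the centralized semi-bandit rate on general matroids or bipartite matchings with communication sublinear in $K$.

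**Techniques.** Several of our tools come from offline optimization.

- The centre-of-gravity search in Lemma 3.2 follows communication protocols for linear programming [19] and bipartite matching [5]. Its general version is a halving argument [15].
- Sampling constraints and taking a union bound over dual solutions is in the spirit of Clarkson [7] and Assadi [2].
- The peeling before Lemma 4.4 resembles the strength decomposition of Benczúr and Karger [4].
- Theorem 3 uses the fact that a learner must produce many good outputs, an idea familiar from time–space trade-offs [6].

An offline protocol only has to find one optimal action. Here each agent must generate many nearly optimal actions by itself, and these must explore its items at the right rates. Lemmas 4.3–4.5 supply this step.

## 3 Certificates

### 3.1 Examples

**Lemma 3.1.** *The certificate dimension is $O(n)$ in case (a) and $O(m)$ in case (b). It is $O(m)$ for the common independent sets of two matroids, and $O(K)$ for every action set.*

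*Proof.* **Case (a).** Let $\mathcal L$ be spanned by the rows of $B$ and the all-ones vector $\mathbf 1$. Put $\rho=\delta/(2m)$. Let $\mathcal Y$ be a $\rho$-net, in the maximum norm, of the ball of radius $m\Gamma+1$ in $\mathcal L$. We can take $|\mathcal Y|\le(3(m\Gamma+1)/\rho)^{n+1}$.

By LP duality, each $u\in[0,\Gamma]^K$ has a vector $y^\circ\ge u$ in the row space of $B$ with $\mathrm{opt}(y^\circ)=\mathrm{opt}(u)$. Every item is in an action, so $0\le y^\circ\le m\Gamma$. A net point within $\rho$ of $y^\circ+\rho\mathbf 1$ is a certificate for $u$.

**Case (b).** Take a basis $a$ and values $z_f\in[0,\Gamma+1]$, $f\in a$, that are multiples of $\delta/m$. Define
$$y_e=\max\{\lambda:\ e\in\mathrm{span}\{f\in a:z_f\ge\lambda\}\}.$$
Let $\mathcal Y$ consist of all such vectors. Each level set $\{e:y_e\ge\lambda\}$ is a flat of rank $|\{f\in a:z_f\ge\lambda\}|$. Integrating over $\lambda$ gives $\mathrm{opt}(y)\le\sum_fz_f$.

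Given $u$, round it up to multiples of $\delta/m$. Let $a$ be a maximum-weight basis for the rounded vector, and let $z$ be the rounded weights on $a$. Every item is spanned by basis items of at least its own weight, so $y\ge u$.

**Two matroids.** Truncate both to rank at most $m$. The weight-splitting theorem [11, 17] gives $u=u^1+u^2$ with $\mathrm{opt}(u)=\mathrm{opt}_1(u^1)+\mathrm{opt}_2(u^2)$, where $\mathrm{opt}_j$ maximizes over the independent sets of matroid $j$. The positive parts of $u^1$ and $u^2$ have the same optima and are bounded by $m\Gamma$. Add their $(m\Gamma,\delta/2)$-certificates from case (b).

**Any action set.** Round $u$ up to multiples of $\delta/m$. ∎

In cases (a) and (b) we always use the sets $\mathcal Y$ just constructed. We will have $\Gamma/\delta\le Z^{O(1)}$, so $\ln|\mathcal Y|$ is $O(nL)$, $O(mL)$ and $O(dL)$ in cases (a), (b) and (c).

### 3.2 Searching for a Certificate

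Suppose each item $e$ has an owner who knows an $O(L)$-bit weight $w_e\in[0,1]$. To *publish* $e$ is to send $(e,w_e)$ to everyone. This costs $O(ML)$ bits.

**Lemma 3.2.** *Let $\mathcal V\subseteq\mathcal Y$ be known to all parties. There is a procedure $\mathrm{Search}(\mathcal V)$ that publishes at most $\kappa$ items and uses $O(\kappa ML)$ bits. Here $\kappa=O(nL)$, $m$ and $O(mdL)$ in cases (a), (b) and (c). It has one of two outcomes.*

- *It returns "empty". Then no $y\in\mathcal V$ satisfies $y\ge w$ on the published items.*
- *It returns a commonly known distribution $\nu$ on $\mathcal Y$ such that:*
  - *(S1) every $y$ in its support is within $\delta$ of $\mathrm{conv}(\mathcal V)$ in the maximum norm;*
  - *(S2) for every action $a$, $\ \Pr_{y\sim\nu}\big[\sum_{e\in a}(w_e-y_e)_+\le2\delta\big]\ge0.98$.*

*In case (b), every $y\in\mathcal Y$ with $y\ge w$ on the published items has $y\ge w$ everywhere.*

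*Proof.* Let $\mathcal V'$ be the set of $y\in\mathcal V$ with $y\ge w$ on the items published so far. In cases (a) and (c), return "empty" as soon as $\mathcal V'=\emptyset$.

**Case (c).** Let $\nu$ be uniform on $\mathcal V'$. Each agent says whether it owns an item with $\Pr_\nu[y_e<w_e]>1/(50m)$. If there is one, publish it and repeat. This can happen at most $50m\ln|\mathcal Y|+1$ times. Otherwise return $\nu$. A union bound gives (S2).

**Case (a).** Let $g$ be the centroid of the $\rho$-neighbourhood of $\mathrm{conv}(\mathcal V')$ in $\mathcal L$. If some item has $w_e>g_e+\rho$, publish it and repeat. The new neighbourhood lies in the halfspace $\{z:z_e>g_e\}$.

By Grünbaum's theorem [12], a halfspace whose boundary passes through the centroid contains at most a $1-1/\mathrm e$ fraction of the volume of a convex body. The neighbourhood contains a ball of radius $\rho$ unless $\mathcal V'$ is empty. Hence there are $O(nL)$ publications.

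If there is no such item, choose a point of $\mathrm{conv}(\mathcal V')$ within $\rho$ of $g$, and a net point $y$ within $\rho$ of that point. Then $w\le y+3\rho\mathbf 1$. Return the point mass at $y$.

**Case (b).** Each agent uploads a maximum-weight basis of its own items. A maximum-weight basis of their union is a maximum-weight basis of the whole matroid. Publish it.

Each item $e$ is spanned by published items of weight at least $w_e$. The level sets of any $y\in\mathcal Y$ are flats, so $y\ge w$ on the basis implies $y_e\ge w_e$. Return a point mass on $\mathcal V'$, or "empty" if $\mathcal V'=\emptyset$. ∎

**Lemma 3.3.** *Let $\varepsilon\ge2(m+3)\delta$. With $O(L)$ searches, all parties obtain a number $V$ and an action $a^\circ$ such that $\mathrm{opt}(w)\le V\le w(a^\circ)+\varepsilon$.*

*Proof.* Run Search on $\{y\in\mathcal Y:\mathrm{opt}(y)\le v\}$. If it returns a distribution, (S1) and (S2) give $\mathrm{opt}(w)\le v+(m+2)\delta$. Suppose it returns "empty" after publishing a set $Q$. Then the certificate of $w^Q$ has value above $v$, so everyone knows an action of weight above $v-\delta$.

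Bisect $v\in[0,m]$ until the interval has length at most $\varepsilon/2$. Let $V$ be its upper end plus $(m+2)\delta$. Let $a^\circ$ be the action found at its lower end, or any action if that end is $0$. ∎

## 4 A Certificate-based Protocol

### 4.1 Protocol Sketch

Items are assigned to owners at random. The owner of $e$ keeps a lower confidence bound $w_e$. In a phase with accuracy $\varepsilon$, the agents play actions whose average gap is $O(\varepsilon)$.

We only need to estimate the items of $a^*$ well. For each scale $k$, we arrange that all but $\tilde O(k)$ of them are observed about $tMk/K$ times, where $t$ is the length of the phase up to logarithms. Summing over scales gives total error $\tilde O(\sqrt{mK/(Mt)})$ on $a^*$.

Fix a scale, and let $U$ be the set of items still waiting for observations. We search for a certificate of nearly optimal value that exceeds $w$ by about $\varepsilon/k$ on a constant fraction of $U$.

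- If one exists, $a^*$ contains only $O(k)$ of those items. They are eliminated at this scale.
- If none exists, the search has published a small set of items that rules all of them out. We show that this set lets the agents build good actions covering a constant fraction of $U$.

So $U$ is exhausted after $O(\log K)$ rounds.

### 4.2 Protocol Description

Put $G=5\cdot10^7L^2$. The set of scales is $\Sigma=\{m,m/2,\dots,k_{\min}\}$, ending at the first value below $1/G$. Thus $|\Sigma|=O(L)$. Define
$$D=6|\Sigma|\sqrt{GL},\qquad t_\ell=2^{\ell-1}\lceil 2GK/M\rceil,\qquad \varepsilon_1=10m,\qquad \varepsilon_{\ell+1}=D\sqrt{\frac{mK}{Mt_\ell}} .$$
Use a certificate set with $\Gamma=4DK$ and $\delta=10^{-6}Z^{-2}$.

The sample size $s$ is $CnL^2$, $CmL$ and $Cd^2L^2$ in cases (a), (b) and (c). Put $q=C'(s+\kappa)L$. Here $C$ and $C'$ are large universal constants, and $s$ and $q$ are rounded up.

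At the start, the server broadcasts a random polynomial of degree less than $q$ over a prime field of size between $K+M$ and $2(K+M)$. Its value at $e$, reduced modulo $M$, names the owner of $e$. Owners are $q$-wise independent, and a given agent owns a given item with probability at most $2/M$. Let $E_i$ be the set of items owned by agent $i$.

Initially $w=0$, and the *active set* $\mathcal T_k$ of each scale is $[K]$. Each owner records which sets contain its items.

> **Algorithm 1: Phase $\ell$**, with $t=t_\ell$, $\varepsilon=\varepsilon_\ell$ and $N_k=\lceil tMk/K\rceil$
>
> 1. Compute $V$ and $a^\circ$ by Lemma 3.3.
> 2. For each $k\in\Sigma$, set $U=\mathcal T_k$ and run Algorithm 2 for $25L$ rounds. Each round reserves a slot of $2t$ time steps. A round with $U=\emptyset$ schedules nothing.
> 3. Play all the slots. An agent with nothing scheduled plays $a^\circ$. Observed rewards are rounded down to multiples of $1/Z$.
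> 4. For bundles scheduled by the server, the agents that played them send each bundle item's reward sum to its owner, through the server.
> 5. For each $e$, let $k$ be the largest scale with $e\in\mathcal T_k$. Let $\hat\mu_e$ be the mean of its $N_k$ observations in its bundle at that scale. Set $w_e$ to $(\hat\mu_e-\sqrt{2L/N_k})_+$, rounded down to a multiple of $1/Z$. If there is no such scale or bundle, set $w_e=0$.

> **Algorithm 2: One round at scale $k$**, with $\sigma=\varepsilon/(8000k)$ and $\phi(z)=\min\{1,z_+/\sigma\}$
>
> 1. Agent $i$ reports the size of $U_i=U\cap E_i$. Draw a list $R$ of $s$ independent uniform items of $U$ and publish them.
> 2. Let $\mathcal V$ be the set of $y\in\mathcal Y$ such that $\mathrm{opt}(y)\le V+2\varepsilon$, $\ y\ge w$ on $R$, and $y_e\ge w_e+\sigma$ on at least $s/10$ entries of $R$. Run $\mathrm{Search}(\mathcal V)$. Let $Q$ be the set of all items published in this round.
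> 3. **If Search returns $\nu$:** remove $X=\{e\in U:\mathbb E_\nu\,\phi(y_e-w_e)\ge0.04\}$ from $U$ and from $\mathcal T_k$.
> 4. **If it returns "empty" and $|U|>10Mq$:** each agent with $U_i\ne\emptyset$ runs $\mathrm{Cover}(U_i,\theta_i)$, where $\theta_i=\varepsilon K/(Mk|U_i|)$, and schedules its own bundles.
> 5. **Otherwise:** the items of $U$ and their weights are uploaded. The server runs $\mathrm{Cover}(U,\theta_0)$, where $\theta_0=\varepsilon K/(k|U|)$. It lists the required plays bundle by bundle and cuts the list into segments of length $2t$, one per agent. Each agent receives its bundles, with their weights and numbers of plays. Owners are told which of their items were bundled.
> 6. Remove all bundled items from $U$.

> **Algorithm 3: $\mathrm{Cover}(W,\theta)$**
>
> While some action $a$ has $w^{Q\cup W}(a)+\theta|a\cap W|\ge V+\varepsilon$, declare $F=a\cap W$ a *bundle* and remove it from $W$.
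>
> A bundle $F$ requires $N_k$ plays of an action $a_F\supseteq F$ that maximizes $w^{Q\cup F}$.

Bundles are nonempty because $\mathrm{opt}(w)\le V$. An agent can compute $a_F$ from the weights on $F$ and $Q$.

The protocol stops at step $T$. It reaches at most $L$ phases. In each of them,
$$1/Z\le\varepsilon\le DK,\qquad V+2\varepsilon\le\Gamma,\qquad 2(m+3)\delta\le\varepsilon,\qquad \delta\le\sigma/100,\qquad N_k\le 2tMk/K .$$

### 4.3 Analysis

We will show that, with high probability, the following hold at the start of every phase.

- **(I1)** $0\le w\le\mu$.
- **(I2)** $w(a^*)\ge\mu(a^*)-\varepsilon$.
- **(I3)** $\mu_e-w_e\le\varepsilon/(10k)$ for every scale $k$ and every $e\in\mathcal T_k$.

We first bound the cost of exploration and of elimination.

**Lemma 4.1.** *The plays of a round always fit in its slot. Under (I1) and (I2), the total regret in the slot is at most $6Mt\varepsilon$.*

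*Proof.* Each bundle satisfies
$$\varepsilon\ \le\ \varepsilon+V-w^{Q\cup F}(a_F)\ \le\ \theta|F| .$$
The sum of $\theta|F|$ over bundles is at most $\varepsilon K/(Mk)$ for an agent and $\varepsilon K/k$ for the server. Multiplying by $N_k$ shows that an agent schedules at most $2t$ plays, and the server at most $2Mt$.

Under (I1) and (I2), the middle expression bounds $\mu(a^*)-\mu(a_F)$. So the bundles cost at most $2Mt\varepsilon$ in total. Each play of $a^\circ$ costs at most $2\varepsilon$. ∎

**Lemma 4.2.** *Under (I1) and (I2), the set $X$ in step 3 satisfies $|X\cap a^*|\le2\cdot10^6k$.*

*Proof.* Let $\mathcal E$ be the event in (S2) for $a^*$. On $\mathcal E$, using (S1) and $V\le\mu(a^*)+\varepsilon$,
$$\sum_{e\in a^*}(y_e-w_e)_+\ \le\ \mathrm{opt}(y)-w(a^*)+2\delta\ \le\ 5\varepsilon .$$
Every $e\in X$ has $\mathbb E_\nu[\phi(y_e-w_e)\mathbf 1_{\mathcal E}]\ge0.02$. Hence $0.02|X\cap a^*|\le5\varepsilon/\sigma=40000k$. ∎

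The next three lemmas show that $U$ shrinks. For a given round, put
$$\tau=100\sigma=\frac{\varepsilon}{80k},\qquad \mathcal W=\{y\in\mathcal Y:\ y\ge w^Q,\ \mathrm{opt}(y)\le V+3\varepsilon/2\}.$$

Search only rules out single certificates on the sample $R$. Different agents may be blocked by different certificates, and these may lie below $w$ outside $Q$. We therefore need a statement about mixtures that holds on all of $U$.

We use Talagrand's theorem [18] in its coordinate form (see also [8]). If $\mathcal S\subseteq\mathbb R^N$ is a subspace of dimension at most $r$, there are weights $\alpha_j\ge0$, of which $O(r\log 2r)$ are nonzero, such that
$$\tfrac12\|v\|_1\le\sum_j\alpha_j|v_j|\le\tfrac32\|v\|_1\qquad\text{for all }v\in\mathcal S .$$

**Lemma 4.3.** *Condition on everything before $R$ is drawn. With probability at least $1-Z^{-3}$, both of the following hold.*

1. *If Search returns $\nu$, then $|X|\ge|U|/25$.*
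2. *If it returns "empty", then for all $y^1,\dots,y^r\in\mathcal W$ and all $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, the set*
$$\Omega=\{e\in U:\ \lambda_j(y^j_e-w_e)\ge\tau\text{ for some }j\}$$
*has at most $|U|/2$ items.*

*Proof.* We impose a constant number of conditions on $R$. By the choice of $s$, each fails with probability at most $Z^{-4}$.

First, for every $y\in\mathcal Y$, we require that the averages of $\phi(y_e-w_e)$ over $R$ and over $U$ differ by at most $0.01$. We require the same for $\mathbf 1[y_e\ge w_e+\sigma]$. Both follow from Hoeffding's inequality and a union bound.

**Part 1.** The function $\phi$ is concave on $[0,\infty)$. So every $y\in\mathrm{conv}(\mathcal V)$ gives $\phi(y_e-w_e)$ an average of at least $0.1$ over $R$. By (S1) and $\delta\le\sigma/100$, every $y$ in the support of $\nu$ gives an average of at least $0.08$ over $U$. Thus $0.08\le0.04+|X|/|U|$.

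**Part 2.** For a set $J$ of indices, let
$$\bar y^J=w+\sum_{j\in J}\lambda_j(y^j-w).$$
This is a convex combination of $w$ and the $y^j$. It is nonnegative, it is at least $w$ on $Q$, and its optimum is at most $V+3\varepsilon/2$. In particular it lies in $[0,\Gamma]^K$. Its certificate $y^J\in\mathcal Y$ is at least $w$ on $Q$ and has optimum at most $V+2\varepsilon$. Since Search returned "empty", $y^J\notin\mathcal V$. Therefore
$$y^J_e\ge w_e+\sigma\ \text{ on fewer than } s/10\text{ entries of }R,\text{ and on at most }0.11|U|\text{ items of }U. \tag{1}$$

*Cases (b) and (c).* Put $s'=\lceil20\ln(10|\mathcal Y|)\rceil$. We may assume that every $y\in\mathcal W$ has $y_e<w_e$ on at most a $1/(100s')$ fraction of $U$. In case (b) there are no such items, by Lemma 3.2. In case (c), a vector with a larger fraction is at least $w$ on $R$ with probability at most $\exp(-s/(100s'))$, and we take a union bound over $\mathcal Y$.

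Suppose $|\Omega|>|U|/2$. For each $e\in\Omega$, fix an index $j(e)$ that puts it in $\Omega$. Draw a fresh sample of $s'$ independent uniform items of $U$, and let $J$ be the set of indices $j(e)$ of its entries in $\Omega$. Call an entry $e$ *clean* if $e\in\Omega$ and $y^j_e\ge w_e$ for all $j\in J$. A clean entry has $y^J_e\ge\bar y^J_e\ge w_e+\tau$.

An entry fails to be clean with probability at most $1/2+s'/(100s')=0.51$. By Markov's inequality, at least $0.3s'$ entries are clean with probability at least $1/4$.

On the other hand, Hoeffding's inequality shows the following with probability at least $0.9$. Every $y\in\mathcal Y$ that exceeds $w$ by at least $\sigma$ on at most $0.11|U|$ items of $U$ does so on fewer than $0.3s'$ entries of the fresh sample. Some fresh sample has both properties, which contradicts (1).

*Case (a).* Let $\mathcal L'=\mathcal L+\mathrm{span}(w)$, which has dimension at most $n+2$. Consider all seminorms $\psi(v)=\sum_j\beta_j|v_{e_j}|$ with $O(n\log 2n)$ terms and integer weights $1\le\beta_j\le2s$. The logarithm of their number is $O(nL\log(sK))$.

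For each $\psi$, let $\Omega_\psi$ be a largest subset of $U$ of the form
$$\Big\{e\in U:\sum_j|v^j_e|\ge\tau\Big\},\qquad\text{where }v^j\in\mathcal L'\text{ and }\sum_j\psi(v^j)\le\tfrac52s\sigma .$$
These sets do not depend on $R$. So we may assume that the frequency of each one in $R$ is within $0.01$ of its frequency in $U$.

Now put $v^j=\lambda_j(y^j-w)$, and let $J$ contain all indices. Each $v^j$ is nonnegative on $R$, so $\sum_j|v^j_e|=\bar y^J_e-w_e$ there. By (1), this sum is below $\sigma$ on a sublist $R'$ of length at least $0.9s$.

Apply Talagrand's theorem to the restriction of $\mathcal L'$ to $R'$. Since $\mathbf 1\in\mathcal L'$, the weights are at most $3s/2$. Rounding them up gives one of our seminorms, with
$$\tfrac12\sum_{e\in R'}|v_e|\ \le\ \psi(v)\ \le\ \tfrac52\sum_{e\in R'}|v_e|\qquad(v\in\mathcal L').$$
The upper bound gives $\sum_j\psi(v^j)\le\frac52s\sigma$, so $|\Omega|\le|\Omega_\psi|$. Apply the lower bound to the vectors that define $\Omega_\psi$. It shows that $\Omega_\psi$ contains at most $5s\sigma/\tau=s/20$ entries of $R'$. Its frequency in $R$ is then at most $0.15$, and $|\Omega|\le0.16|U|$. ∎

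The set $U$ and the weights $w$ depend on the ownership, so we cannot treat $U_i$ as a random subset of $U$. We use sets defined by the true means instead. Write
$$S(y,\theta)=\{e\in[K]:y_e\ge\mu_e+\theta\}.$$

Given $(\mathcal W,\tau)$, define a *core* $\mathcal C$ as follows, breaking ties by a fixed rule. Start from $\mathcal C=[K]$. While some $y\in\mathcal W$ and $\theta>0$ satisfy $|S(y,\theta)\cap\mathcal C|\ge\tau K/\theta$, remove this set from $\mathcal C$ and record $y$ with weight $\lambda=\tau/\theta$.

Each weight is at most the fraction of all items removed in its step, so the weights sum to at most one. Every removed item has $\lambda(y_e-\mu_e)\ge\tau$ for a recorded pair.

**Lemma 4.4.** *With probability at least $1-1/Z$ over the ownership, the following holds for every pair $(\mathcal W,\tau)$ that the protocol could produce. For all $y\in\mathcal W$, all $\theta>0$ and all agents $i$,*
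$$|S(y,\theta)\cap\mathcal C\cap E_i|\le\frac{4\tau K}{M\theta}+q\qquad\text{and}\qquad|E_i|\le\frac{4K}M+q .$$

*Proof.* Fix a set $S$ and put $\xi=|S\cap E_i|$. By $q$-wise independence, $\mathbb E\binom\xi q\le(2|S|/M)^q/q!$. Markov's inequality gives $\Pr[\xi>4|S|/M+q]\le2^{-q}$.

The family $\mathcal W$ is determined by at most $s+\kappa$ pairs $(e,w_e)$ and a threshold on $\mathrm{opt}$. The threshold gives at most $|\mathcal Y|+1$ possibilities, and $\tau$ takes at most $L|\Sigma|$ values. Each pair $(\mathcal W,\tau)$ gives at most $|\mathcal Y|(K+1)$ sets $S(y,\theta)\cap\mathcal C$.

All these sets form a fixed collection of size $\exp(O((s+\kappa)L))$ that does not depend on the ownership. Each has fewer than $\tau K/\theta$ items, by the definition of the core. Take a union bound over the collection, the set $[K]$, and the agents. ∎

**Lemma 4.5.** *Under (I1), (I3) and the events of Lemmas 4.3 and 4.4, a round leaves at most $0.96|U|$ items in $U$.*

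*Proof.* If Search returns $\nu$, this is Lemma 4.3(1). Suppose it returns "empty".

When $\mathrm{Cover}$ with bonus $\theta$ stops with a remaining set $W$, the vector $u=w^{Q\cup W}+\theta\mathbf 1^W$ has $\mathrm{opt}(u)<V+\varepsilon$. So $u\in[0,\Gamma]^K$. Its certificate lies in $\mathcal W$ and is at least $w+\theta$ on $W$.

If the server ran Cover, then $\theta_0\ge\varepsilon/k\ge\tau$. Lemma 4.3(2), with this single certificate, gives $|W|\le|U|/2$.

Otherwise $K\ge|U|>10Mq$. Then $|U_i|\le5K/M$, so $\theta_i\ge\varepsilon/(5k)$. Let $W_i$ be the remaining set of agent $i$, and let $y^i$ be its certificate. By (I3), $W_i\subseteq S(y^i,\theta_i/2)$. Lemma 4.4 gives
$$|W_i\cap\mathcal C|\le\frac{8\tau K}{M\theta_i}+q=\frac{|U_i|}{10}+q .$$
Apply Lemma 4.3(2) to the pairs recorded in the construction of the core. Since $w\le\mu$, it gives $|U\setminus\mathcal C|\le|U|/2$. Hence
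$$\sum_i|W_i|\le\frac{|U|}2+\frac{|U|}{10}+Mq\le0.7|U| . \qquad ∎$$

We can now state the main result.

**Theorem 1.** *In each of the cases (a), (b) and (c), the protocol has*
$$REG(T)=O\big(L^{7/2}\sqrt{mKMT}+L^4m(K+M)\big).$$
*In every run it sends $O(MnL^7)$ bits in case (a), $O(MmL^6)$ bits in case (b), and $O(Md(d+m)L^7)$ bits in case (c). For an arbitrary action set, the same regret is achievable with $O(m(K+M)L^4)$ bits.*

*Proof.* **Regret.** The schedule of a phase is fixed before any of its plays. So each estimate averages $N_k$ independent observations. By Hoeffding's inequality, its error before rounding is at most $\sqrt{2L/N_k}$, except with probability $2Z^{-4}$.

These events and those of Lemmas 4.3 and 4.4 all hold with probability $1-O(1/Z)$. Their failure adds $O(1)$ to the regret. Assume that they hold.

We prove (I1)–(I3) by induction. They hold in phase 1, since $w=0$ and $\varepsilon_1=10m$. Suppose they hold through phase $\ell$, and that this phase is completed.

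By Lemma 4.5, $U$ is empty after $25L$ rounds. So every item that remains in $\mathcal T_k$ has been in a bundle at scale $k$. The two roundings lose at most $2/Z\le\sqrt{2L/N_k}$. The new weights therefore satisfy (I1), and
$$\mu_e-w_e\le3\sqrt{\frac{2LK}{Mt_\ell k}}\qquad(e\in\mathcal T_k). \tag{2}$$
Since $k\le m$ and $D\ge30\sqrt{2L}$, this gives (I3).

By Lemma 4.2, summed over at most $25L^2$ rounds, $|a^*\setminus\mathcal T_k|\le Gk$. In particular $a^*\subseteq\mathcal T_{k_{\min}}$. At most $\min\{m,2Gk\}\le\sqrt{2Gkm}$ items of $a^*$ have $k$ as their largest active scale. By (2),
$$\mu(a^*)-w(a^*)\le\sum_{k\in\Sigma}\sqrt{2Gkm}\cdot3\sqrt{\frac{2LK}{Mt_\ell k}}=\varepsilon_{\ell+1}.$$
This is (I2).

Phase $\ell$ lasts $Pt_\ell$ steps, where $P=50L|\Sigma|=O(L^2)$. The first phase costs at most $mMPt_1=O(L^4m(K+M))$. By Lemma 4.1, a later phase costs at most $3MPt_\ell\varepsilon_\ell=O(PD\sqrt{mKMt_\ell})$. Such a phase is reached only if $t_\ell\le2T/P$. The geometric sum is $O(D\sqrt P\sqrt{mKMT})$, and $D\sqrt P=O(L^{7/2})$.

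**Communication.** Sampling and searching cost $O((s+\kappa)ML)$ bits per round. Steps 3 and 4 of Algorithm 2 are local.

In step 5, at most $10Mq$ items are uploaded. A bundle meets at most $Mk/K+2$ segments. So there are at most $|U|(Mk/K+2)\le Mm+20Mq$ pairs consisting of a bundled item and an agent that plays its bundle. Each pair costs $O(L)$ bits, including the later report.

We may take $\kappa\ge m$. In case (a) this uses $m\le n$, which holds because every action is a vertex of the polytope. A round then costs $O(MqL)$ bits. There are $O(L^3)$ rounds, for a total of $O(M(s+\kappa)L^5)$. This also covers the initial broadcast and Lemma 3.3.

**Arbitrary action sets.** Use case (c) with $d=O(K)$, and let the server own all items. It performs the sampling and searching internally, and always uses step 5 after an "empty" outcome. It sends $a^\circ$, and each action $a_F$ together with $F$, in full. A round has at most $K+M$ pairs of a bundle and an agent, and each pair costs $O(mL)$ bits. The regret analysis is unchanged. ∎

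## 5 Discussion

### 5.1 Lower Bounds

Let $\mathcal G$ contain each item independently with probability $m/K$. Call $\mathcal A$ *$\alpha$-rich* if all its actions have size $m$ and $\mathbb E\max_a|a\cap\mathcal G|\ge\alpha m$. Standard action sets are rich:

- All $m$-subsets have $\alpha=1/2$, because $\mathbb E(|\mathcal G|-m)_+\le\sqrt m/2$.
- Paths through $m$ consecutive groups of $K/m$ parallel edges have $\alpha=1-1/\mathrm e$.
- Perfect matchings of a balanced complete bipartite graph have $\alpha=\mathrm e^{-2}$, and spanning trees of a complete graph have $\alpha=\mathrm e^{-4}$. In both cases, count the edges of $\mathcal G$ that meet no other edge of $\mathcal G$.

**Theorem 2.** *Let $\mathcal A$ be $\alpha$-rich, with $m\ge16/\alpha$ and $T\ge K\ge28m/\alpha$. If a protocol sends at most $\alpha Mm/(8\ln 16T)$ bits in expectation on every instance, then on some instance*
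$$REG(T)\ge\frac{\alpha^{3/2}}{44}\,M\sqrt{mKT}.$$

For the examples above and $T\ge m(K+M)$, Theorems 1 and 2 place the change from no speed-up to near-optimal regret at $\tilde\Theta(Mm)$ bits.

The next result shows that small actions alone do not make communication cheap.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $1/c\le M\le cK$ and $T\ge K$. There is a family of triples on at most $K$ items such that every protocol sending at most $cK/\ln T$ bits in expectation on every instance has, on some instance,*
$$REG(T)\ge c\,M^{1/34}\sqrt{KMT}.$$

For example, take $M=\lceil K^{0.1}\rceil$ and $T=K^2$. Every matroid of rank three needs only $\tilde O(K^{0.1})$ bits for near-optimal regret, while this family needs $\tilde\Theta(K)$. The proofs are in the appendices.

### 5.2 Future Work

We do not know whether $\tilde O(Mm)$ bits suffice for matroid intersection or for matchings in non-bipartite graphs.

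Small certificate dimension is sufficient for cheap cooperation, but it is not necessary. For instance, disjoint pairs of items can simply be treated as arms. A characterization of all action sets remains open.

We have not bounded local computation, and we have not optimized the logarithmic factors or the exponent $1/34$.

## A How Many Good Items an Agent Can Find

Notation introduced in the appendices is independent of Section 4.

Fix a set of *candidate* items, a probability $p$, and an integer $h\ge1$. Put $\Delta=1/(2\sqrt h)$. Each candidate is *good* independently with probability $p$. All rewards are independent Bernoulli variables. A candidate has mean $1/2+\Delta$ if it is good and $1/2$ otherwise. The other items have fixed means.

Let $n_{i,e}$ be the number of times agent $i$ observes $e$, and let $b_i$ be the number of bits on its link. Define
$$A_i=\sum_{e\text{ candidate}}\min\{n_{i,e}/h,1\},\qquad X_i=\sum_{e\text{ good}}\min\{n_{i,e}/h,1\}.$$

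**Lemma A.1.** *For every protocol and every agent,*
$$\mathbb EX_i\le7p\,\mathbb EA_i+2\ln(16T)\,\mathbb Eb_i+4 .$$

*Proof.* First consider a single agent without communication, and drop the index $i$. Let $P_0$ be the modified law in which the first $h$ observations of every candidate have mean $1/2$, whether or not it is good.

Under $P_0$, reveal whether a candidate is good when it has been observed $h$ times. Reveal all other candidates at the end. Each is good with conditional probability $p$ when revealed, and its weight $x=\min\{n_e/h,1\}$ is fixed by then. For $x\in[0,1]$ we have $1+p(\math rm e^{2x}-1)\le\exp(7px)$. Hence
$$\mathbb E_0\exp(2X-7pA)\le1 .$$

Let $\Lambda$ be the likelihood ratio of the true law to $P_0$. It has $hX$ nontrivial factors, each with conditional second moment $1+4\Delta^2=1+1/h$ under $P_0$. The corresponding martingale gives $\mathbb E_0[\Lambda^2\exp(-X)]\le1$.

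For $\mathcal E=\{X\ge7pA+z\}$, the Cauchy–Schwarz inequality now gives
$$\Pr(\mathcal E)^2\le\mathbb E_0[\exp(X)\mathbf 1_{\mathcal E}]\le\mathbb E_0\exp(2X-7pA-z)\le\exp(-z). \tag{3}$$

Now consider agent $i$ in a protocol. Fix its private randomness and any shared randomness. Label each bit on its link by its value, its direction, its time step, and whether it ends a message. There are at most $(8T)^b$ link histories with $b$ bits.

Each fixed history turns the agent's code into an algorithm without communication. Run all these algorithms on the agent's own reward vectors. The actual run agrees with the one for the actual history. By (3) and a union bound,
$$\Pr\big[X_i-7pA_i-2b_i\ln(16T)\ge z\big]\le\sum_{b\ge0}\frac{(8T)^b}{(16T)^b}\exp(-z/2)=2\exp(-z/2).$$
Integrate over $z\ge0$. ∎

## B Proof of Theorem 2

Let all items be candidates, with $p=m/K$ and $h=\lceil28mT/(\alpha K)\rceil$. The assumptions give $h\le T$ and $h\le29mT/(\alpha K)$.

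Since $A_i\le mT/h$, we have $7pA_i\le\alpha m/4$. Summing Lemma A.1 over agents, each of its three terms contributes at most $\alpha Mm/4$. Thus $\sum_i\mathbb EX_i\le\frac34\alpha Mm$.

Because $h\le T$, agent $i$ observes good items at most $TX_i$ times in total. All actions have the same size, so the regret averaged over the good set is at least
$$\Delta T\Big(\alpha Mm-\sum_i\mathbb EX_i\Big)\ \ge\ \frac{\Delta T\alpha Mm}4\ \ge\ \frac{\alpha^{3/2}}{44}M\sqrt{mKT}. \qquad ∎$$

## C Proof of Theorem 3

**The action set.** Put
$$\lambda=\lfloor(M/16)^{1/34}\rfloor,\qquad p=\lambda^{-4},\qquad J=\lambda^8 .$$
Let $N$ be the largest multiple of $2J$ with $2N+3\le K$. If $c$ is small enough, then $\lambda\ge2$ and $N\ge K/3$.

There are $N$ *probes* and $N$ *connectors*. The connectors form $2J$ groups of equal size. For each probe and each $j\le J$, choose one uniform connector from group $2j-1$ and one from group $2j$, all independently. The probe and these two connectors form an action. Three further items form a *safe* action.

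Fix a set of $x\ge1$ connectors. The expected number of actions with both connectors in the set is at most $J^2x^2/N$. So the probability that some set of size $x$ supports at least $2x$ actions is at most
$$\Big(\frac{\mathrm eN}x\Big)^x\Big(\frac{\mathrm eJ^2x}{2N}\Big)^{2x}\le3^{-x}\qquad\text{for }x\le x_0:=\frac N{16J^4}.$$
These bounds sum to less than one. Fix a choice for which every set of $x\le x_0$ connectors supports at most $2x$ actions. Delete any unused connectors.

**The instances.** Put $h=\lceil MT/(\lambda^6N)\rceil$ and $H=\lambda^4h$. Then
$$\frac{MT}{\lambda^2N}\le H\le\frac{2MT}{\lambda^2N},\qquad x_0H\ge\frac{MT}{16\lambda^{34}}\ge T .$$
The connectors are the candidates of Appendix A. Every probe has mean $1/2$. The safe items have means $1/2$, $1/2+\Delta$ and $1/2+\Delta$.

Put $c_1=1/1300$. Suppose, for a contradiction, that a protocol within the communication budget has regret at most $c_1\lambda\sqrt{NMT}$ on every instance. This quantity is at most $c_1\lambda^2N\sqrt H$.

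**Few good connectors are found.** Let $Y$ count the plays, by all agents, of actions with a connector that is not good. Each has gap at least $\Delta$. Hence
$$\mathbb EY\le c_1\lambda^2N\sqrt H/\Delta=2c_1NH .$$
We also have $\sum_iA_i\le\sum_iX_i+2Y/h$ and $7p\le1/2$. For small enough $c$, Lemma A.1 gives
$$\sum_i\mathbb EX_i\ \le\ \frac{28p\,\mathbb EY}h+4\ln(16T)\frac{cK}{\ln T}+8M\ \le\ 100c_1N .$$

**Few probes are explored.** Let $n_f$ be the total number of plays of probe $f$, and put $\Phi=\sum_f\min\{n_f,H\}$. Let $S_i$ be the set of good connectors that agent $i$ observes at least $h$ times. Then $|S_i|\le X_i$.

Consider the plays of agent $i$ in which both connectors are good.

- At most $hX_i\le HX_i$ of them use a connector outside $S_i$.
- If $|S_i|\le x_0$, the others involve at most $2|S_i|$ probes. They contribute at most $2HX_i$ to $\Phi$.
- If $|S_i|>x_0$, the others contribute at most $T\le x_0H\le HX_i$.

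Therefore $\Phi\le Y+3H\sum_iX_i$, and $\mathbb E\Phi\le302c_1NH$.

A uniformly random probe thus has $n_f\ge H$ with probability at most $302c_1$. Its $J$ pairs of connectors are disjoint, so it has a pair of good connectors with probability $1-(1-p^2)^J\ge1/2$. It follows that there are a fixed good set and a probe $f$ with a good pair such that
$$\Pr[n_f\ge H]\le604c_1\le\tfrac12 .$$

**Improving that probe.** Keep this good set, and raise the mean of $f$ by $\eta=1/(2\sqrt H)$. Every action without $f$ now has gap at least $\eta$.

Draw the rewards of $f$ in advance, in the order in which they will be observed. The event $\{n_f<H\}$ does not depend on those after the first $H$. The likelihood ratio of the old law to the new law on these $H$ rewards has second moment $(1-1/H)^{-H}\le4$ under the new law. By Cauchy–Schwarz, the event has probability at least $1/16$ in the new instance.

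On this event at least $MT/2$ plays omit $f$. The regret is therefore at least
$$\frac{\eta MT}{32}\ \ge\ \frac{\lambda\sqrt{NMT}}{91}\ >\ c_1\lambda\sqrt{NMT},$$
a contradiction. Since $\lambda=\Omega(M^{1/34})$ and $N\ge K/3$, the theorem follows. ∎
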